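# Optimal Mixing Schedules for a Primal-Dual Proximal Algorithm in Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAP-Pro algorithm of Ou, Qiu, Wang and Lu multiplies each primal step by a time-varying polynomial of the mixing matrix. We ask how much acceleration such polynomials can provide, and answer up to absolute constants. For polynomials of degree at most $\tau$ that repeat with period at most $p$, the best worst-case dependence of the iteration complexity on the network condition number $\kappa$ is
$$\Theta\Big(1+\frac{\sqrt\kappa}{\tau+1}+\frac{\kappa}{p(\tau+1)^2}\Big).$$
An explicit schedule attains this factor on every connected graph, both for finding stationary points of smooth nonconvex problems and under the Polyak-Łojasiewicz (P-Ł) condition. A matching lower bound for stationarity holds on rings. In particular, a predetermined sequence of scalar stepsizes reduces the factor from $\kappa$ to the optimal $\sqrt\kappa$, without momentum, inner loops or logarithmic loss. By contrast, the Chebyshev polynomial originally proposed for MAP-Pro gives no gain in order when the parameters are constant and its degree is below a constant multiple of $\sqrt\kappa$.

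## I. INTRODUCTION

Primal-dual methods allow the nodes of a network to minimize a sum of private costs with little memory and only local communication. EXTRA [1] is a standard example for convex costs, while Prox-PDA [2], L-ADMM [3] and SUDA [4] address nonconvex ones. Their nonconvex guarantees deteriorate at least linearly with the condition number $\kappa$ of the mixing matrix, whereas the lower bound for general first-order methods is of order $\sqrt\kappa$ [5], [6].

Existing remedies change the iteration. xFILTER [5], ADAPD [7] and UPP-SC-OPT [8] reach the order $\sqrt\kappa$ by running a Chebyshev inner loop between gradient evaluations. The loopless methods [9], [10] introduce momentum variables. MAP-Pro [11] takes a different route. It keeps the one-hop penalty and dual update, and preconditions only the primal step, using a polynomial of the mixing matrix that may change at every iteration. The best rate stated in [11], for its Chebyshev version MAP-Pro-CA, is of order $\kappa^3/T$. That analysis permits time variation but gains nothing from it. It does not determine which polynomials are best, or whether varying them can compensate for a low degree.

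Time-varying stepsizes are known to help in centralized optimization. Young's Chebyshev steps [12] accelerate gradient descent on quadratics. Lebedev and Finogenov [13] found a stable recursive ordering of them, whose response to bounded additive noise is analyzed in [14]. Related schedules appear in stiff ODE solvers [15] and in an adaptive stepsize rule for nonconvex problems [16]. For general smooth convex functions, predetermined stepsizes give partial acceleration [17] but cannot give full acceleration [18]. These results do not cover MAP-Pro, where each long step disturbs both the nonconvex local gradients and the dual variable, and both disturbances feed back into later steps.

In this paper, we determine the optimal network dependence of MAP-Pro for every degree and period. For the upper bound, we combine a polynomial derived from the Fejér kernel with a recursive sequence of scalar multipliers. The sequence extends the ordering of [13] by inserting damping steps, patterned on pre- and post-smoothing in multigrid methods. The insertions lengthen the sequence by only a constant factor and control both feedback loops. For the lower bound, we reduce the iteration on a ring to a two-dimensional linear system and apply Markov's inequality to its determinant.

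The order $\sqrt\kappa$ was already attainable with inner loops. The new results are the full trade-off between degree and period, its optimality, and the attainment of $\sqrt\kappa$ by the plain linearized primal-dual iteration through its stepsizes alone.

Section II states the problem and Section III constructs the schedule. Section IV gives the convergence rates, Section V gives the lower bounds, and Section VI concludes. Proofs are in the Appendix.

*Notation:* The symbols $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. For stacked vectors $\mathbf x=(x_1,\dots,x_N)\in\mathbb R^{Nd}$ we use the normalized inner product $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_ix_i^{\mathsf T}y_i$, and $\|\mathbf x\|_Q^2=\langle\mathbf x,Q\mathbf x\rangle$. Let $L$ be the orthogonal projection onto $\mathcal S=\{\mathbf x:x_1=\dots=x_N\}$, let $K=I-L$, and let $\bar x=\frac1N\sum_ix_i$. The pseudoinverse of $A$ is $A^\dagger$.

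## II. PROBLEM FORMULATION

The $N\ge2$ nodes of a connected undirected graph seek to solve
$$\min_{x\in\mathbb R^d}f(x)=\frac1N\sum_{i=1}^Nf_i(x),$$
where only node $i$ has access to $f_i$. Write $\nabla\tilde f(\mathbf x)=(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$.

**Assumption 1.** Each $\nabla f_i$ is $M$-Lipschitz, and $f^*:=\inf f>-\infty$.

**Assumption 2.** The mixing matrix is $H=P\otimes I_d$, where $P$ is symmetric positive semidefinite and $P_{ij}=0$ for distinct nonadjacent $i,j$. Its null space is $\mathcal S$, its largest eigenvalue is $1$, and its smallest positive eigenvalue is $1/\kappa$.

Starting from $\mathbf x^0\in\mathcal S$ and $\mathbf q^0=0$, MAP-Pro performs
$$\mathbf x^{k+1}=\mathbf x^k-G_k(H)\big(\nabla\tilde f(\mathbf x^k)+\mathbf q^k+\rho H\mathbf x^k\big),\tag{1}$$
$$\mathbf q^{k+1}=\mathbf q^k+\beta\rho H\mathbf x^{k+1}.\tag{2}$$
Here $\rho,\beta>0$ are fixed, and each $G_k$ is a polynomial that is positive on the spectrum of $H$. We have absorbed the weight $\theta$ of [11] into $\mathbf q$ and taken the dual mixing matrix proportional to $H$, as suggested there.

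We call $(\rho,\beta,\{G_k\})$ a *schedule*. It may depend on $M$ and $H$, but not otherwise on the costs. It has *degree at most* $\tau$ if every $G_k$ does, and *period* $m$ if $G_{k+m}=G_k$ for all $k$. An iteration requires one local gradient and at most $\tau+1$ exchanges of a vector between neighbors. For $\tau=0$ and $m=1$, (1)–(2) is the L-ADMM iteration.

We measure the error and the initial data by
$$W^k=\|\nabla f(\bar x^k)\|^2+M^2\|K\mathbf x^k\|^2,\qquad \mathcal E=M\big(f(\bar x^0)-f^*\big)+\|K\nabla\tilde f(\mathbf x^0)\|^2 .$$
Given $\tau\ge0$ and $p\in\{1,2,\dots,\infty\}$, we seek the best schedule of degree at most $\tau$ and period at most $p$, where $p=\infty$ imposes no periodicity. The answer is expressed by
$$\Phi:=1+\frac{\sqrt\kappa}{\tau+1}+\frac{\kappa}{p(\tau+1)^2}.$$

## III. ALGORITHM DEVELOPMENT

We take $G_k=\alpha_k\Gamma/\rho$, with a fixed polynomial $\Gamma$ and periodic scalars $\alpha_k$.

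We first choose $\Gamma$. For $n\ge2$, the normalized Fejér kernel
$$F_n(\sin^2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2=1-\frac2{n^2}\sum_{i,j=1}^n\sin^2\big((i-j)\theta\big)$$
defines a polynomial $F_n$ of degree $n-1$. With $\gamma=(n^2-1)/3$,
$$c\min\{1,n^2\lambda\}\le1-F_n(\lambda)\le\min\{1,\gamma\lambda\},\qquad\lambda\in[0,1].\tag{3}$$
The upper bound follows from $|\sin j\theta|\le|j||\sin\theta|$. For the lower bound, use $|\sin j\theta|\ge\frac2\pi|j|\theta$ for $|j|\le n$ when $0\le\theta\le\frac\pi{2n}$, and $n\sin\theta\ge\sqrt2$ when $\frac\pi{2n}\le\theta\le\frac\pi2$. Set
$$\Gamma(\lambda)=\frac{1-F_n(\lambda)}\lambda .$$
This polynomial has degree $n-2$, and $0<\Gamma\le\Gamma(0)=\gamma$ on $[0,1]$. Hence $G_k(H)$ is positive definite and equals a multiple of $I$ minus a positive semidefinite polynomial without constant term, as required in [11]. For $n=2$ we have $\Gamma=1$.

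Next we choose the scalars. A *word* is a finite sequence of positive numbers, called *steps*, and juxtaposition denotes concatenation. Fix an integer $J\ge0$, and for $0\le j\le J$ put
$$a_j=8+\lceil(J-j)/18\rceil,\qquad j'=\max\{j-a_j,0\}.$$

> **Oracle $\mathcal A$: the block $B(j,r)$ of level $j\le J$, for $r\in[\frac12,1]$**
>
> 1. Set $r_j=r$, and $r_l=\frac12\big(1-\sqrt{1-r_{l+1}}\big)$ for $l=j-1,\dots,0$.
> 2. For $l<j'$, let $E_l$ consist of four copies of $B(l,1)$.
> 3. Form the *head* $E_{j'-1}\cdots E_1E_0$.
> 4. Form the *tail* $E_0E_1\cdots E_{j'-1}\,B(0,1-r_0)\cdots B(j-1,1-r_{j-1})$.
> 5. Return the head, then the single step $1/r_0$ (the *pivot*), then the tail.

Empty ranges give empty words, so $B(0,r)=(1/r)$. Without the damping words $E_l$, this is the recursion of [13]. One period of our schedule is
$$\Pi_J=B(J,1)B(J-1,1)\cdots B(0,1).$$
For example, $\Pi_0=(1)$ and $\Pi_1=(2,2,1)$.

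> **Algorithm 1: MAP-Pro with degree budget $\tau$ and period budget $p$**
>
> 1. Set $n=\min\{\tau+2,\lfloor\sqrt\kappa\rfloor+1\}$.
> 2. Take the largest $J$ for which the length $m$ of $\Pi_J$ is at most $\min\{p,2\sqrt\kappa/n\}$.
> 3. Write $\Pi_J=(\alpha_0,\dots,\alpha_{m-1})$, let $\Lambda=\sum_{k<m}\alpha_k$, and extend $\alpha_k$ periodically.
> 4. With the absolute constant $\delta$ of Lemma 2, set
> $$\rho=M\kappa/\delta,\qquad h=\Lambda\gamma/\rho,\qquad\mu=Mh,\qquad\beta=\mu/m .$$
> 5. Run (1)–(2) with $G_k=\alpha_k\Gamma/\rho$.

The local gradients and the dual variable are updated at every iteration.

## IV. CONVERGENCE ANALYSIS

We first quantify how a word propagates perturbations. For $w=(\alpha_0,\dots,\alpha_{m-1})$ and $u\in[0,1]$, let
$$\pi(k,t)=\prod_{k<i<t}(1-\alpha_iu)\quad(-1\le k<t\le m),\qquad\pi(k,t)=0\quad(k\ge t),$$
and let $R_w(u)=\pi(-1,m)$. On $\mathbb R^m$, indexed by $0,\dots,m-1$, use the norm
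$$|y|_w=\sum_k|y_k|+\Big(\sum_k\alpha_ky_k^2\Big)^{1/2}.$$
Its first part will control the dual feedback, and its second part the gradient feedback. Define
$$\mathsf P(w)=|\pi(-1,\cdot)|_w,\qquad\mathsf S(w)=|\pi(\cdot,m)|_w,$$
$$\mathsf D(w)=\inf\Big\{\sum_i|y^i|_w|z^i|_w:\ \pi(k,t)=\sum_iy^i_kz^i_t\ \text{ for all }0\le k,t<m\Big\}.$$

**Lemma 1.** For every $J\ge0$, the length $m$ and the sum $\Lambda$ of $\Pi_J$ satisfy $m\asymp2^J$ and $\Lambda\asymp m^2$. For all $u\in[0,1]$, with $R=R_{\Pi_J}$,
$$c\min\{1,m^2u\}\le1-R(u)\le\min\{1,\Lambda u\},\tag{4}$$
$$\mathsf P(\Pi_J)+\mathsf S(\Pi_J)\le Cm,\qquad\mathsf D(\Pi_J)\le Cm^2.\tag{5}$$

*Proof:* See Appendix A.

Thus the average step has order $m$. Although a single factor $1-\alpha_ku$ can have size of order $m^2$, the bounds (5) are strong enough to give descent over each period. Let $A=\rho H$, $\Psi=H\Gamma(H)$ and $Q=I-R(\Psi)$. To a state $(\mathbf x,\mathbf q)$ associate
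$$\mathbf s=A^\dagger\big(\mathbf q+\nabla\tilde f(\mathbf x)\big),\qquad\mathbf b=K\mathbf x+\mathbf s,\qquad\mathbf g=hL\nabla\tilde f(\mathbf x),$$
$$V=h\big(f(\bar x)-f^*\big)+\|\mathbf b\|_Q^2+C_1\mu\|\mathbf s\|^2,\qquad Z=\|Q\mathbf b\|+\mu\|\mathbf s\|+\|\mathbf g\|.$$
Write $V^k,Z^k$ for their values at iteration $k$.

**Lemma 2.** There are absolute constants $\delta\in(0,1)$ and $C_1\ge1$ such that, under Assumptions 1–2, Algorithm 1 satisfies, for every multiple $k$ of $m$,
$$V^{k+m}\le V^k-\tfrac1{12}(Z^k)^2,\qquad h^2W^k\le C(Z^k)^2.$$

*Proof:* See Appendix B.

**Theorem 1.** Under Assumptions 1–2, Algorithm 1 has degree at most $\tau$ and period $m\le p$, and $m\sum_{t\ge0}W^{tm}\le C\Phi\mathcal E$. In particular,
$$\min_{0\le k\le T}W^k\le\frac{C\,\Phi\,\mathcal E}{T+1},\qquad\forall T\ge0 .$$

*Proof:* See Appendix C.

For $\tau=0$ and $p\ge\sqrt\kappa$, an iterate with $W^k\le\epsilon^2$ therefore occurs within $O(\sqrt\kappa\,\mathcal E/\epsilon^2)$ iterations, each using one exchange. The same parameters give linear convergence under the following condition.

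**Assumption 3.** For some $\nu\in(0,M]$, we have $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for all $x$.

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 satisfies, for every multiple $k$ of $m$,
$$f(\bar x^k)-f^*+M\|K\mathbf x^k\|^2\le\frac{C\mathcal E}M\exp\Big(-\frac{c\,\nu k}{M\Phi}\Big).$$

*Proof:* See Appendix C.

## V. LIMITS OF MIXING ACCELERATION

We now show that $\Phi$ cannot be improved, even by a schedule tuned to the graph. In this section the graph is a ring with an odd number $N\ge5$ of nodes, $P$ is its Laplacian scaled to have norm one, and $\mathbf x^0=0$. The eigenvalues are
$$\lambda_j=\frac{\sin^2(\pi j/N)}{\cos^2(\pi/(2N))},\qquad0\le j\le\frac{N-1}2,$$
so $\kappa=1/\lambda_1\asymp N^2$. On this graph, (2) covers every neighbor-sparse dual matrix $\tilde P$ admitted in [11]. Indeed, the $(i,i+2)$ entries of the required identity $P\tilde P=\tilde PP$ force all edge weights of $\tilde P$ to be equal.

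Call a schedule of period $m$ *convergent* if $W^{tm}\to0$ as $t\to\infty$ for every problem satisfying Assumption 1. Algorithm 1 is convergent by Theorem 1.

**Theorem 3.** Consider any schedule of degree at most $\tau$ on the ring. If $p<\infty$, suppose also that it is convergent with period at most $p$. For all $\Delta,\epsilon>0$ with $M\Delta\ge C\epsilon^2$, there is a problem satisfying Assumption 1 with $\mathcal E\le2M\Delta$ such that
$$\|\nabla f(\bar x^k)\|>\epsilon\qquad\text{for all }k<c\,\Phi\,M\Delta/\epsilon^2 .$$

*Proof:* See Appendix D.

The first two terms of $\Phi$ follow from the known technique of splitting a chain function between distant nodes [5], [6], [19]. The third term is specific to (1)–(2). Negative local curvature forces $\rho\ge M\kappa/2$, and stability then limits the sum of the stepsizes in a period.

MAP-Pro-CA with constant parameters uses
$$G_k(\lambda)=\zeta-\eta\Big(1-\frac{T_\tau(t(\lambda))}{T_\tau(t(0))}\Big),\qquad t(\lambda)=\frac{\kappa+1-2\kappa\lambda}{\kappa-1},\tag{6}$$
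where $T_\tau$ is the Chebyshev polynomial and $\zeta,\eta>0$.

**Theorem 4.** If $1\le\tau\le c\sqrt\kappa$, then for every convergent schedule of the form (6) on the ring, the conclusion of Theorem 3 holds with $\kappa$ in place of $\Phi$.

*Proof:* See Appendix E.

In this range, the Fejér choice is faster than (6) by a factor of order at least $\tau^2$. The polynomial (6) equioscillates about a constant over the whole positive spectrum, so stability at large eigenvalues restricts it everywhere. In contrast, $\Gamma(\lambda)\asymp1/(\lambda+n^{-2})$ permits long steps at small eigenvalues.

**TABLE I.** Worst-case network factor in the iteration complexity.

| Schedule | Factor |
|---|---|
| MAP-Pro-CA, bound stated in [11] | $O(\kappa^3)$ |
| Constant Chebyshev polynomial, $1\le\tau\le c\sqrt\kappa$ | $\Omega(\kappa)$ |
| Best constant scalar step | $\Theta(\kappa)$ |
| Best constant polynomial of degree at most $\tau$ | $\Theta(1+\kappa/(\tau+1)^2)$ |
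| Best scalar steps of period at most $p$ | $\Theta(\sqrt\kappa+\kappa/p)$ |
| Best schedule with budgets $\tau$ and $p$ | $\Theta(\Phi)$ |

With $\tau+1$ exchanges per iteration, the communication factor is $(\tau+1)\Phi$. It has the optimal order $\sqrt\kappa$ exactly when $\tau=O(\sqrt\kappa)$ and $p(\tau+1)=\Omega(\sqrt\kappa)$. Within this range, period can be traded for degree at no cost in the order of communication, although a lower degree requires more gradient evaluations.

## VI. CONCLUSIONS

We have determined how the degree and the period of the mixing polynomials govern the worst-case complexity of MAP-Pro. Time variation can replace the inner loop without losing the optimal order of communication, even for nonconvex costs. Our guarantees concern the iterates at the ends of periods. The absolute constants in the proofs are very large, and we make no claim about practical performance. Finding schedules with small constants remains open.

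## VII. APPENDIX

### A. Proof of Lemma 1

The blocks that make up the head and tail of $B(j,r)$ are its *children*. There is one *main child* $B(l,1-r_l)$ at each level $l<j$, and there are eight further children at each level $l<j'$. Since $r_{l+1}=4r_l(1-r_l)$, we have $1/r_l\le2\cdot4^{j-l}$.

*Step 1: Counting.* Let $\nu_i$ be the number of blocks of level $j-i$ in the recursion tree of $B(j,r)$, with $\nu_0=1$, and let $m_i=\sum_{i'<i}\nu_{i'}$. A block of level $j-i'$ has non-main children of level $j-i$ only if $i'+a_{j-i'}<i$. This implies $i'<18i/19$. Hence, for $1\le i\le j$,
$$2m_i\le m_{i+1}\le2m_i+8m_{\lceil18i/19\rceil}\le2m_i\big(1+8\cdot2^{-i/19}\big),$$
where the last inequality uses the first one repeatedly. The product of the factors in parentheses converges, so $m_i\asymp2^i$ and $\nu_i\le C2^i$.

Every step is the pivot of exactly one block in the tree. Thus $B(j,r)$ has length $\asymp2^j$, and its sum is at most $\sum_lC2^{j-l}4^l\le C4^j$. The pivot of $B(J,1)$ is $1/\sin^2(\pi/2^{J+1})\ge4^J/3$. This proves $m\asymp2^J$ and $\Lambda\asymp4^J$.

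*Step 2: Complete blocks.* Put $u_0=u$, $u_{l+1}=4u_l(1-u_l)\in[0,1]$ and $X_l=2^l\sqrt u$. Then
$$u_l=X_l^2\prod_{i<l}(1-u_i),\qquad\Big(1-\frac{u_l}{r_l}\Big)\Big(1-\frac{u_l}{1-r_l}\Big)=1-\frac{u_{l+1}}{r_{l+1}}.\tag{7}$$
By induction on $j$, the second identity gives $R_{B(j,r)}=(1-u_j/r)Y$, where $Y\in[0,1]$ is a product of factors of the form $1-u_l$. Consequently $|R_{B(j,r)}|\le1$ and $0\le R_{B(l,1)}\le1-u_l$. The first identity in (7) now yields
$$0\le R_{E_0\cdots E_{l-1}}\le\min\{1,X_l^{-8}\}.\tag{8}$$
Also $0\le R(u)\le\prod_{l\le J}(1-u_l)=F_{2^{J+1}}(u)$, so (3) gives the lower bound in (4). The upper bound follows from $R\ge0$ and, when $\Lambda u\le1$, from $\prod_k(1-\alpha_ku)\ge1-\Lambda u$.

*Step 3: Concatenation and suffixes.* The definitions imply
$$\mathsf P(ww')\le\mathsf P(w)+|R_w|\mathsf P(w'),\qquad\mathsf S(ww')\le\mathsf S(w)|R_{w'}|+\mathsf S(w'),$$
$$\mathsf D(ww')\le\mathsf D(w)+\mathsf D(w')+\mathsf S(w)\mathsf P(w').\tag{9}$$
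The pivot of a level-$j$ block, viewed as a word, has $\mathsf P=\mathsf S\le3\cdot2^j$, $\mathsf D=0$ and $|R|\le\max\{1,2X_j^2\}$.

By (7), the pivot and tail together have product of modulus at most one. So does each child. By induction, every suffix product of a block has modulus at most one, and Step 1 gives
$$\mathsf S(B(j,r))\le C2^j.\tag{10}$$

*Step 4: A rough prefix bound.* Let $\mathsf P_j=\sup_r\mathsf P(B(j,r))$. If $X_j\le1$, every step $\alpha$ in the block satisfies $\alpha u\le2$, so $\mathsf P_j\le C2^j$.

Suppose $X_j>1$. The product of all factors preceding a child of level $l$ has modulus at most $2X_j^2\min\{1,X_l^{-2}\}$. There are three cases:

- In the head, the product is at most $1$.
- For a non-main child in the tail, use (8) and the bound on the pivot.
- For a main child, (7) bounds the product by $|1-u_l/r_l|\le\max\{1,u_l/r_l\}$. Here $u_l\le\min\{1,X_l^2\}$ and $1/r_l\le2X_j^2/X_l^2$.

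There are at most nine children per level, so
$$\mathsf P_j\le18X_j^2U_j,\qquad U_j:=u^{-1/2}+\sum_{l<j}\min\{1,X_l^{-2}\}\mathsf P_l.$$
It follows that $U_{j+1}\le19U_j$. At the first level $j_0$ with $X_{j_0}>1$ we have $U_{j_0}\le Cu^{-1/2}$. Since $19<2^5$, we get $U_j\le Cu^{-1/2}X_j^5$ for $j\ge j_0$. Hence, for all $j$,
$$\mathsf P_j\le C2^j(1+X_j)^6.\tag{11}$$

*Step 5: A uniform prefix bound.* Suppose again that $X_j>1$. Note that $\sum_l2^l(1+X_l)^{-2}\le Cu^{-1/2}$ and $X_j\le2^{a_j}X_{j'}$. From (8), (10) and (11),
$$\mathsf S(\text{head})\le C\sum_l2^l(1+X_l)^{-8}\le Cu^{-1/2},\tag{12}$$
$$\mathsf P(\text{tail})\le C\sum_l2^l(1+X_l)^{-2}+C\min\{1,X_{j'}^{-8}\}u^{-1/2}X_j^7\le C2^{7a_j}u^{-1/2}.\tag{13}$$
The head and pivot together have product of modulus at most $2X_j^2\min\{1,X_{j'}^{-8}\}\le2\cdot4^{a_j}$. Using $u^{-1/2}<2^j$ and $2^{9a_j}\le C2^{(J-j)/2}$, we obtain
$$\mathsf P_j\le4\sum_{l<j'}\mathsf P_l+3\cdot2^j+C2^{9a_j}2^j\le4\sum_{l\le j-9}\mathsf P_l+C2^{(J+j)/2}.$$
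The last bound also holds when $X_j\le1$. Since $4\sum_{i\ge9}2^{-i/2}<2/3$, induction gives
$$\mathsf P_j\le C2^{(J+j)/2}.\tag{14}$$

*Step 6: The bound on $\mathsf D$.* Apply (9) within the head, within the tail, and then to the concatenation of head, pivot and tail. By (10) and (14), the sum of $\mathsf S$ over the children and the pivot is at most $C2^j$, and the corresponding sum of $\mathsf P$ is at most $C2^{(J+j)/2}$. Since each child has $|R|\le1$,
$$\mathsf D(B(j,r))\le\sum_{\text{children }B'}\mathsf D(B')+C2^j2^{(J+j)/2}+\mathsf S(\text{head})\,|1-u/r_0|\,\mathsf P(\text{tail}).$$
If $X_j\le1$, then $|1-u/r_0|\le1$ and the last term is absorbed by the preceding one. Otherwise (12)–(13) bound it by $C4^j2^{7a_j}$, and it is absorbed again.

The recursion trees of $\Pi_J$ contain at most $C2^{J-j}$ blocks of level $j$. Joining its $J+1$ top blocks contributes at most $C4^J$, by (9), (10) and (14). Therefore
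$$\mathsf D(\Pi_J)\le C4^J+C\sum_{j\le J}2^{J-j}2^j2^{(J+j)/2}\le C4^J.$$
Summing (10) and (14) over the top blocks gives the other bound in (5). ∎

### B. Proof of Lemma 2

In this proof, $c$ and $C$ do not depend on $\delta$, which is taken sufficiently small. Lemma 1 gives $\mu=\delta\Lambda\gamma/\kappa\asymp\delta m^2n^2/\kappa$, and $mn\le2\sqrt\kappa$ by construction. With (3) and (4), this yields
$$\mu\le C\delta,\qquad\frac{c\mu}\delta K\preceq Q\preceq K,\qquad Q\preceq hA,\qquad\|A^\dagger\|=\frac\delta M.\tag{15}$$

Number the iterations of one period $0,\dots,m$. Here $\mathbf x^0$ is arbitrary and $\mathbf q^0\in\mathcal S^\perp$. Let $\mathbf b,\mathbf s,\mathbf g,V,Z$ refer to the start of the period, and let a superscript $+$ refer to its end. Define
$$\mathbf d^k=\mathbf x^k-\mathbf x^0,\qquad\boldsymbol\xi^k=\nabla\tilde f(\mathbf x^k)-\nabla\tilde f(\mathbf x^0),\qquad\mathbf w^k=\rho^{-1}\Gamma(H)(\mathbf g/h+\boldsymbol\xi^k),$$
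$$\mathbf y^k=A^\dagger\big(\mathbf q^k+\nabla\tilde f(\mathbf x^0)\big),\qquad\mathbf e^k=\mathbf x^k-L\mathbf x^0+\mathbf y^k .$$
Then $\mathbf e^0=\mathbf b$ and $\mathbf y^0=\mathbf s$. The vector in parentheses in (1) equals $A\mathbf e^k+\mathbf g/h+\boldsymbol\xi^k$, so (1)–(2) become
$$\begin{aligned}\mathbf e^{k+1}&=(I-\alpha_k\Psi)\mathbf e^k-\alpha_k\mathbf w^k+\beta(K\mathbf e^{k+1}-\mathbf y^{k+1}),\\ \mathbf y^{k+1}&=\mathbf y^k+\beta(K\mathbf e^{k+1}-\mathbf y^{k+1}).\end{aligned}\tag{16}$$

*Step 1: One eigendirection.* Take an orthonormal eigenbasis of $H$, and fix one basis vector, with $\Psi$-eigenvalue $u\in[0,1]$. Write $e_k,y_k,w_k,d_k$ for the corresponding coordinates. Let $\chi=1/(1-\beta)$ if the vector lies in $\mathcal S^\perp$. If it lies in $\mathcal S$, let $\chi=1$ and note that $y_k=0$. In both cases $\chi^m\le1+2\mu\le2$, and
$$e_t=\chi^t\pi(-1,t)e_0-\sum_{k<t}\chi^{t-k}\pi(k,t)(\alpha_kw_k+\beta y_{k+1}).$$
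Put $\hat w=m(\sum_{k<m}\alpha_kw_k^2)^{1/2}$ and $\hat y=\max_{0\le k\le m}|y_k|$. For any $z\in\mathbb R^m$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_kz_k\chi^{-k}(\alpha_kw_k+\beta y_{k+1})\Big|\le|z|_{\Pi_J}\frac{\hat w+\mu\hat y}m.$$
Apply this to each rank-one term in the definition of $\mathsf D$, and to $z=\pi(\cdot,m)$. By (5),
$$\big|(e_t)_{t<m}\big|_{\Pi_J}\le Cm\big(|e_0|+\hat w+\mu\hat y\big),\qquad|e_m-R(u)e_0|\le C\big(\mu|e_0|+\hat w+\mu\hat y\big).\tag{17}$$
On $\mathcal S^\perp$ we have $(1+\beta)y_{k+1}=y_k+\beta e_{k+1}$. Thus, in either case and for all $k\le m$,
$$|y_k-(1+\beta)^{-k}y_0|\le\beta\sum_{t=1}^m|e_t|\le C\mu\big(|e_0|+\hat w+\mu\hat y\big).\tag{18}$$
For small $\delta$, this implies $\hat y\le2|y_0|+C\mu(|e_0|+\hat w)$. We may therefore replace $\hat y$ by $|y_0|$ in (17) and (18). Since $d_k=(e_k-e_0)-(y_k-y_0)$ and $\Lambda\asymp m^2$,
$$\Big(\frac1\Lambda\sum_{k<m}\alpha_kd_k^2\Big)^{1/2}\le C\big(|e_0|+\hat w+\mu|y_0|\big).\tag{19}$$

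*Step 2: The gradient feedback.* Let $D=(\Lambda^{-1}\sum_{k<m}\alpha_k\|\mathbf d^k\|^2)^{1/2}$ and $\sigma=\mu\|\mathbf s\|$. Smoothness and the identity $\gamma/\rho=h/\Lambda$ give
$$\|\mathbf w^k\|\le(\|\mathbf g\|+\mu\|\mathbf d^k\|)/\Lambda,\qquad\|K\mathbf w^k\|\le\mu\|\mathbf d^k\|/\Lambda.$$
Hence the Euclidean norm of the numbers $\hat w$ is at most $C(\|\mathbf g\|+\mu D)$ over all directions, and at most $C\mu D$ over the directions in $\mathcal S^\perp$. Squaring (19) and summing over the basis gives
$$D\le C(\|\mathbf b\|+\sigma+\|\mathbf g\|+\mu D).$$
For small $\delta$, the last term can be absorbed on the left. By (15),
$$\mu\|\mathbf b\|\le C\delta Z,\qquad\mu D\le C\delta Z.\tag{20}$$

*Step 3: The end of the period.* Sum the squares of the second bound in (17), and of (18), over the directions in $\mathcal S^\perp$. Using (20),
$$\|K\mathbf e^m-(I-Q)\mathbf b\|\le C\sigma+C\delta Z,\qquad\|\mathbf y^m-(1+\beta)^{-m}\mathbf s\|\le C\delta Z.$$
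Projecting (16) onto $\mathcal S$ gives $L\mathbf d^m=-\mathbf g-(h/\Lambda)\sum_{k<m}\alpha_kL\boldsymbol\xi^k$. Therefore
$$\|L\mathbf d^m+\mathbf g\|\le\mu D\le C\delta Z.\tag{21}$$
Together with $K\mathbf d^m=(K\mathbf e^m-\mathbf b)-(\mathbf y^m-\mathbf s)$, these bounds show that $\|\mathbf d^m\|\le CZ$. Hence $\|A^\dagger\boldsymbol\xi^m\|\le C\delta Z$. Since $\mathbf b^+=K\mathbf e^m+A^\dagger\boldsymbol\xi^m$ and $\mathbf s^+=\mathbf y^m+A^\dagger\boldsymbol\xi^m$,
$$\|\mathbf b^+-(I-Q)\mathbf b\|\le C\sigma+C\delta Z,\qquad\|\mathbf s^+-(1+\beta)^{-m}\mathbf s\|\le C\delta Z.\tag{22}$$

*Step 4: Descent.* Because $0\preceq Q\preceq I$, we have
$$\|(I-Q)\mathbf b\|_Q^2\le\|\mathbf b\|_Q^2-\|Q\mathbf b\|^2,\qquad\|Q(I-Q)\mathbf b\|\le\|Q\mathbf b\|.$$
Also $(1+\beta)^{-2m}\le1-\mu$ when $\mu\le1/2$. By (22) and Young's inequality, there is an absolute constant $C_0$ such that
$$\|\mathbf b^+\|_Q^2\le\|\mathbf b\|_Q^2-\tfrac12\|Q\mathbf b\|^2+C_0\sigma^2+C\delta Z^2,\tag{23}$$
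$$\mu\|\mathbf s^+\|^2\le\mu\|\mathbf s\|^2-\sigma^2+C\delta Z^2.\tag{24}$$
Let $\mathbf g_0\in\mathcal S$ have all blocks equal to $h\nabla f(\bar x^0)$. Since $K\mathbf x^0=\mathbf b-\mathbf s$,
$$\|\mathbf g-\mathbf g_0\|\le\mu\|K\mathbf x^0\|\le\sigma+C\delta Z.\tag{25}$$
The descent lemma for $f$, with (21) and (25), gives
$$h\big(f(\bar x^m)-f(\bar x^0)\big)\le\langle\mathbf g_0,L\mathbf d^m\rangle+\tfrac\mu2\|L\mathbf d^m\|^2\le-\tfrac12\|\mathbf g\|^2+\tfrac12\sigma^2+C\delta Z^2.\tag{26}$$
Set $C_1=C_0+1$. Adding (23), (26) and $C_1$ times (24) yields $V^+-V\le-Z^2/6+C\delta Z^2$. This proves the first claim for a small absolute $\delta$. The second follows from (25), because $h^2W^0=\|\mathbf g_0\|^2+\mu^2\|K\mathbf x^0\|^2$. ∎

### C. Proofs of Theorems 1 and 2

Now $\delta$ is fixed. The degree of the schedule is $n-2\le\tau$. The choice $J=0$ is admissible in Algorithm 1 because $n\le2\sqrt\kappa$. Lemma 1 and the maximality of $J$ give $m\asymp\min\{p,\sqrt\kappa/n\}$. Thus
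$$\frac m\mu\asymp\frac\kappa{mn^2}\le C\Big(\frac\kappa{pn^2}+\frac{\sqrt\kappa}n\Big)\le C\Phi.\tag{27}$$
At initialization, $\mathbf b=\mathbf s=A^\dagger\nabla\tilde f(\mathbf x^0)$. By (15), both $\|\mathbf b\|_Q^2$ and $\mu\|\mathbf s\|^2$ are at most $h\|K\nabla\tilde f(\mathbf x^0)\|^2/M$. Hence $V^0\le Ch\mathcal E/M$.

Summing Lemma 2 over the periods gives $\sum_tW^{tm}\le CV^0/h^2\le C\mathcal E/\mu$. The interval $[0,T]$ contains at least $(T+1)/m$ multiples of $m$, so (27) proves Theorem 1.

Under Assumption 3, Lemma 2 gives $Z^2\ge c\nu h\cdot h(f(\bar x)-f^*)$. Moreover,
$$\|Q\mathbf b\|^2\ge c\mu\|\mathbf b\|_Q^2,\qquad\sigma^2=\mu\cdot\mu\|\mathbf s\|^2,\qquad\mu\ge\nu h.$$
Hence $Z^2\ge c\nu hV$, and $V^{tm}\le e^{-c\nu ht}V^0$. By (27), $h/m\ge c/(M\Phi)$. Finally, (15) gives $\mu\|K\mathbf x\|^2\le2\mu\|\mathbf b\|^2+2\mu\|\mathbf s\|^2\le CV$, so the left side in Theorem 2 is at most $CV^k/h$. ∎

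### D. Proof of Theorem 3

In Steps 1–3, the schedule is convergent with period $m\le p<\infty$.

*Step 1: Necessary conditions for convergence.* Fix $1\le j\le(N-1)/2$ and $a\in[-M/2,0]$. In dimension two, let
$$v_i=\Big(\cos\frac{2\pi ij}N,\ \sin\frac{2\pi ij}N\Big),\qquad f_i(x)=\frac M2\|x\|^2-\frac{M-a}2\langle v_i,x\rangle^2+\langle v_i,x\rangle .$$
The Hessian of $f_i$ has eigenvalues $a$ and $M$, and $f(x)=\frac{M+a}4\|x\|^2$. Thus Assumption 1 holds.

The stack $\mathbf v$ satisfies $H\mathbf v=\lambda_j\mathbf v$ and $\nabla\tilde f(z\mathbf v)=(az+1)\mathbf v$. Hence $\mathbf x^k=z_k\mathbf v$ and $\mathbf q^k=(y_k-1)\mathbf v$, where $(z_0,y_0)=(0,1)$ and
$$z_{k+1}=z_k-G_k(\lambda_j)\big((a+\rho\lambda_j)z_k+y_k\big),\qquad y_{k+1}=y_k+\beta\rho\lambda_jz_{k+1}.$$
Let $U$ be the $2\times2$ matrix of one period. Each iteration is a product of two triangular maps, so
$$\det U=\prod_{k<m}\big(1-G_k(\lambda_j)(a+\rho\lambda_j)\big).$$
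The entry $U_{12}=z_m$ is a polynomial in $a$ of degree $m-1$, with leading coefficient $\pm\prod_kG_k(\lambda_j)\ne0$. It is therefore nonzero for all but finitely many $a$.

For such $a$, convergence gives $z_{tm}\to0$. The identity $z_{(t+1)m}=U_{11}z_{tm}+U_{12}y_{tm}$ then gives $y_{tm}\to0$. The vectors $(0,1)^{\mathsf T}$ and $U(0,1)^{\mathsf T}$ span $\mathbb R^2$, so $U^t\to0$. By continuity, $|\det U|\le1$ for every $a\in[-M/2,0]$.

If $\rho\lambda_1<M/2$, the choice $j=1$, $a=-M/2$ makes every factor of $\det U$ exceed one, a contradiction. Together with the case $a=0$, this shows
$$\rho\ge\frac{M\kappa}2,\qquad|\mathcal R(\lambda_j)|\le1\ \text{ for all }j,\qquad\mathcal R(\lambda):=\prod_{k<m}\big(1-\rho\lambda G_k(\lambda)\big).\tag{28}$$

*Step 2: The sum of the stepsizes.* The degree of $\mathcal R$ is at most $n_0:=m(\tau+1)$. Suppose that $n_0\le N/(2\pi)$. We use two classical inequalities for the uniform norm in degree at most $n_0$ [20]. Bernstein's inequality states that $\|g'\|\le n_0\|g\|$ for trigonometric polynomials. Markov's inequality states that $\|g'\|\le2n_0^2\|g\|$ for algebraic polynomials on $[0,1]$.

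By (28), the trigonometric polynomial $g(t)=\mathcal R\big(\sin^2(t/2)/\cos^2(\pi/(2N))\big)$ has modulus at most one at all points $2\pi j/N$. Thus $\|g\|\le1+(\pi n_0/N)\|g\|$, which gives $\|g\|\le2$. Markov's inequality now yields $\rho\sum_{k<m}G_k(0)=|\mathcal R'(0)|\le4n_0^2$. Therefore
$$\sum_{k<m}G_k(0)\le\frac{8n_0^2}{M\kappa}.\tag{29}$$

*Step 3: A slow problem.* Give every node the same function on $\mathbb R$, defined as follows. Its derivative equals $-2\epsilon$ for $x\le\ell:=\Delta/(2\epsilon)-\epsilon/M$, then increases with slope $M$ until it reaches zero, and remains zero. Then $\mathcal E=M\Delta$ and $\ell\ge\Delta/(4\epsilon)$.

The iterates stay in $\mathcal S$ and perform gradient descent with steps $G_k(0)>0$. Hence $|f'(\bar x^T)|\le\epsilon$ requires
$$\sum_{k<T}G_k(0)>\frac\Delta{8\epsilon^2}.\tag{30}$$
By (29), this forces $\lceil T/m\rceil>\kappa M\Delta/(64n_0^2\epsilon^2)$. The right side is at least $2$ when $M\Delta/\epsilon^2$ is large enough, since $n_0^2\le C\kappa$. Thus
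$$T\ge\frac{\kappa}{128\,p(\tau+1)^2}\cdot\frac{M\Delta}{\epsilon^2}.$$
If instead $n_0>N/(2\pi)$, or if $p=\infty$, the third term of $\Phi$ is at most $C$ times the second. It remains to obtain the first two terms.

*Step 4: Arbitrary schedules.* For every $d$, Carmon, Duchi, Hinder and Sidford [21] construct a smooth function $F=\sum_{j=1}^d\phi_j$ on $\mathbb R^d$ with the following properties:

- $\phi_1$ depends only on coordinate $1$.
- For $j\ge2$, $\phi_j$ depends only on coordinates $j-1$ and $j$, and vanishes when coordinate $j-1$ has modulus at most $1/2$.
- The first and second derivatives of each $\phi_j$ are bounded by an absolute constant.
- $F(0)-\inf F\le12d$, and $\|\nabla F(x)\|>1$ whenever coordinate $d$ of $x$ is zero.

Let $f(x)=\epsilon\ell F(x/\ell)$, now with $\ell=C\epsilon/M$ and $d=\lfloor\Delta/(12\epsilon\ell)\rfloor$. Choose two arcs of $\lceil N/4\rceil$ nodes at distance at least $N/5$. Give each node of the first arc the odd terms of $f$, and each node of the second arc the even terms, both multiplied by $N/\lceil N/4\rceil\le4$. All other costs are zero. For suitable constants, Assumption 1 holds and $\mathcal E\le M\Delta+C\epsilon^2\le2M\Delta$.

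Let $t_j$ be the first iteration at which some local gradient has a nonzero coordinate $j$. Until then, that coordinate vanishes in all primal and dual variables. Afterwards it spreads from the arc holding $\phi_j$ by at most $\tau+2$ edges per iteration. It must reach the other arc before any gradient can have a nonzero coordinate $j+1$. Hence
$$t_{j+1}\ge t_j+\max\Big\{1,\frac N{5(\tau+2)}\Big\}.$$
We have $\|\nabla f(\bar x^k)\|>\epsilon$ for $k\le t_d$, and $t_d\ge c\big(1+\sqrt\kappa/(\tau+1)\big)M\Delta/\epsilon^2$. Taking the slower of the problems in Steps 3 and 4 proves the theorem. ∎

### E. Proof of Theorem 4

Write (6) as $G(\lambda)=A_0+A_1T_\tau(t(\lambda))$ with $A_1>0$. For $j\ge1$, let $t(\lambda_j)=\cos\varphi_j$ with $\varphi_j\in[0,\pi]$. Then $\cos\varphi_j=\cos(2\pi j/N)+O(N^{-2})$. Since $\arccos$ is $\frac12$-Hölder, $\varphi_j=2\pi j/N+O(1/N)$. If $\tau\le c\sqrt\kappa$ with $c$ small, every subinterval of $[0,\pi]$ of length $\pi/(6\tau)$ therefore contains some $\varphi_j$.

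A point $\varphi_j\in[\pi/(2\tau),\pi/\tau]$ has $\cos\tau\varphi_j\le0$. Since $G(\lambda_j)>0$, this gives $A_0>0$.

There is also a point $\varphi_j\ge\pi/6$ with $\cos\tau\varphi_j\ge1/2$. For $\tau=1$, take it in $[\pi/6,\pi/3]$. For $\tau\ge2$, take it in $[\varphi^*-\pi/(6\tau),\varphi^*]$, where $\varphi^*$ is the largest multiple of $2\pi/\tau$ not exceeding $\pi$. For this $j$ we have $\lambda_j\ge(1-\cos\varphi_j)/2\ge1/15$. By (28) with $m=1$,
$$A_0+\frac{A_1}2\le G(\lambda_j)\le\frac2{\rho\lambda_j}\le\frac{60}{M\kappa}.$$
Finally, $T_\tau(t(0))\le\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^\tau\le C$. Hence $G(0)\le C/(M\kappa)$, and (30) completes the proof. ∎
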